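# A zero–one law for the optimal fidelity over generic finite-dimensional channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-capacity erasure channel can carry an arbitrarily large quantum system with fidelity bounded away from zero. We show that depolarizing noise always destroys this behaviour. If a finite-dimensional channel of zero quantum capacity is composed with depolarizing noise of any positive strength, then every code for a $d$-dimensional system has entanglement fidelity at most $d^{-c}$. The exponent $c>0$ depends neither on $d$ nor on the number of channel uses, so this strong converse holds even at zero rate. It yields a zero–one law for almost every finite-dimensional channel, and for the depolarizing channel at every noise level other than its capacity threshold: with unlimited uses, the optimal fidelity either equals one or decays exponentially in the number of logical qubits. In the second case the channel cannot simulate any erasure channel with nonzero transmission probability. When the original channel also has zero private capacity, the exponent is explicit and the bound extends to secret keys. The proof combines an analytic continuation of the decoder with superactivation.

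## I. Introduction

Quantum error correction can make a noisy channel $\mathcal N$ arbitrarily reliable exactly when its quantum capacity $Q(\mathcal N)$ is positive. The way it fails at rates above capacity is now understood. For every finite-dimensional channel, the fidelity at any such fixed rate decays exponentially in the number $n$ of channel uses [1–3].

These strong converses leave a basic case untouched. Someone who needs to protect a given number of logical qubits may spend far more physical systems than any fixed rate allows. How much can unlimited redundancy achieve once the noise exceeds the capacity threshold?

To measure this, let $\Phi=|\Phi\rangle\langle\Phi|$ be a maximally entangled state of Schmidt rank $d$, and let $F_e(\mathcal L)=\operatorname{tr}[\Phi\,(\mathrm{id}\otimes\mathcal L)(\Phi)]$ be the entanglement fidelity of a map $\mathcal L$ on $\mathbb C^d$. We study
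$$
F^\star(\mathcal N,d):=\sup_{n}\ \sup_{\mathcal V,\mathcal D}\ F_e(\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal V), \tag{1}
$$
where $\mathcal V$ and $\mathcal D$ range over all encoding and decoding channels. If $Q(\mathcal N)>0$, then $F^\star(\mathcal N,d)=1$ for every $d$.

Castro-Landolt, Ahmed and Smith [4] evaluated (1) for the erasure channel $\mathcal E_\gamma$ with transmission probability $0<\gamma\le\frac12$:
$$
F^\star(\mathcal E_\gamma,d)=\gamma+\frac{1-\gamma}{d}. \tag{2}
$$
Their work follows the resolution [5, 6] of Hastings's conjecture on simulation between erasure channels [7]. Equation (2) describes an intermediate regime, in which the capacity vanishes but systems of any size are delivered with constant fidelity.

It was not known whether other noise has such a regime. To our knowledge, the available bounds that are uniform in $n$ are of two kinds. Channels with positive partial transpose satisfy $F^\star\le1/d$ [8]. Extendible channels satisfy bounds like (2), which tend to a positive constant as $d\to\infty$ [4, 9]. Neither kind applies to the qubit depolarizing channel with Pauli error probability below $\frac14$, and its capacity threshold is only known to lie between about $0.22$ and $\frac14$ (see [10]).

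We show that an arbitrarily small amount of depolarizing noise removes the intermediate regime from every zero-capacity channel. On a system of dimension $a$, write
$$
\Delta_\delta(\rho):=(1-\delta)\rho+\delta\operatorname{tr}(\rho)\,\frac{I}{a},
$$
and let $P$ denote the private capacity.

**Theorem 1 (Main result).** *Let $\mathcal N:A\to B$ be a finite-dimensional channel with $a=\dim A\ge2$ and $Q(\mathcal N)=0$, and let $0<\delta<1$. There is $c>0$, depending only on $\mathcal N$ and $\delta$, such that*
$$
F^\star(\mathcal N\circ\Delta_\delta,d)\le d^{-c}\qquad\text{for all }d\ge 2. \tag{3}
$$
*If $P(\mathcal N)=0$, for example if $\mathcal N$ is antidegradable, one may take*
$$
c=\frac{\delta}{180\ln(a/\delta)}, \tag{4}
$$
*and the same bound holds for the fidelity of a $d$-valued secret key.*

The theorem assumes nothing about why the capacity vanishes, so it applies all the way down to thresholds whose location is unknown. We deduce a zero–one law for almost every channel, and for the depolarizing channel away from its threshold (Corollary 9). We also deduce a limit on postselection that holds for all codes (Corollary 10). Equation (2) shows that $\delta>0$ is necessary. For weak noise and large input dimension, the worst-case exponent (4) is optimal up to a constant factor (Proposition 11).

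When $P(\mathcal N)=0$, we regard $\Delta_\delta$ as noise added by the sender, as in noisy preprocessing for key distribution [11]. We show that a code of fidelity well above $d^{-c}$ would then give the receiver of $\mathcal N$ an advantage over its environment. The difficulty is that such a code guarantees secrecy only on a rare event. Following Beigi and Tomamichel [3], we choose the input to be a top eigenvector of the decoding test. Their next step, a polynomial approximation, has a cost that grows with $n$. We instead continue the decoder analytically through maps that are not positive but are contractive on each channel use, and this has no such cost. Non-positive maps controlled in second moment were used earlier by Zhu and Wang [12] to prove that certain capacities vanish.

When $P(\mathcal N)>0$, a code of fidelity well above $d^{-c}$ would let $\mathcal N$ superactivate itself. This rests on the mechanism of Smith and Yard [13], which also works with very lossy erasure channels [14]. Bhalerao et al. [10] used such self-activation, with codes of fidelity near $\frac12$, to show that no finite block length detects the depolarizing threshold. We make it work for polynomially small fidelity.

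## II. Preliminaries

All systems are finite dimensional, entropies are in bits, and $h$ is the binary entropy. We omit identity maps and identity operators on spectator systems. The adjoint of $\mathcal N$ is $\mathcal N^\dagger$, and $V:A\to BE$ is a Stinespring isometry of $\mathcal N$. Composing a channel with another channel, on either side, cannot increase $F^\star$.

### A. Quantum and private capacities

We use three consequences of the quantum and private coding theorems [15, 16].

**(F1)** $Q(\mathcal N)=0$ if and only if $H(R|B^n)\ge0$ for every $n$ and every input state on $RA^n$. In particular, the zero-capacity channels form a closed set. By data processing and concavity of conditional entropy, the inequality persists after any decoding and after averaging over protocols.

**(F2)** If $P(\mathcal N)=0$, then $H(T|B^n)\ge H(T|E^n)$ whenever a classical variable $T$ is encoded into states, possibly mixed, on $A^n$.

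**(F3)** If $P(\mathcal N)>0$, then for some $\ell$ a bit $T$ can be encoded into states $\rho_0,\rho_1$ on $A^\ell$ so that a measurement of $B^\ell$ identifies each value with error at most $\frac1{40}$, while $I(T:E^\ell)\le\frac14$ for uniform $T$.

### B. Secret keys and privacy tests

A *key code* of size $d$ for $n$ uses of a channel $\mathcal M:A\to B$ consists of an ensemble $\{p_x,\rho_x\}$ of $d$ states on $A^n$ and a $d$-outcome measurement on $B^n$. Let $X$ be the label, $\hat X$ the outcome, and $\tilde E$ the full environment of $\mathcal M^{\otimes n}$. The *fidelity* of the code is the largest squared fidelity between the final state on $X\hat X\tilde E$ and a state of the form
$$
\overline\Phi_d\otimes\tau_{\tilde E},\qquad \overline\Phi_d:=\frac1d\sum_x|xx\rangle\langle xx|.
$$
We write $K^\star(\mathcal M,d)$ for its supremum over all $n$ and all key codes.

A *privacy test* of size $d$ [17, 18] is an operator $\Lambda=\Gamma^\dagger\Pi\Gamma$ on $XSB^n$. Here $S$ is an auxiliary system of the sender, $\Gamma:B^n\to\hat XB'$ is an isometry, and
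$$
\Pi=\frac1d\sum_{x,x'}|xx\rangle\langle x'x'|_{X\hat X}\otimes u_xu_{x'}^\dagger
$$
for some unitaries $u_x$ on $SB'$. The operator $\Pi$ is $\Phi_{X\hat X}\otimes I$ conjugated by a unitary controlled on $X$. It is therefore a projector, and for every diagonal operator $O$ on $X$,
$$
\Pi\le\sum_x|xx\rangle\langle xx|,\qquad \Pi O\Pi=\frac{\operatorname{tr}O}{d}\,\Pi. \tag{5}
$$
The following standard facts are proved in Appendix B.

**Lemma 2.** *We have $F^\star(\mathcal M,d)\le K^\star(\mathcal M,d)$. If a key code of size $d$ for $n$ uses of $\mathcal M$ has fidelity $K$, then there is a privacy test $\Lambda$ of size $d$ such that $(\mathcal M^\dagger)^{\otimes n}(\Lambda)$ has an eigenvalue of at least $K$.*

Since the number of uses is unlimited, prefactors in our bounds can be discarded.

**Lemma 3.** *Let $G(d)$ be $F^\star(\mathcal M,d)$ or $K^\star(\mathcal M,d)$, and let $C_0,c>0$. If $G(d)\le C_0d^{-c}$ for all large $d$, then $G(d)\le d^{-c}$ for all $d\ge2$. For $K^\star$, it suffices to check the hypothesis on powers of two.*

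*Proof.* Running $j$ copies of a code gives $G(d)^j\le G(d^j)\le C_0d^{-cj}$ for large $j$. Take $j$th roots and let $j\to\infty$.

For the last claim, let $d'\in[d,2d)$ be a power of two. A key code of size $d$ is also one of size $d'$, and $\overline\Phi_{d'}\ge\frac12\overline\Phi_d$. Hence $K^\star(\mathcal M,d)\le2K^\star(\mathcal M,d')$. ∎

## III. Main results

### A. Upper bound when the private capacity vanishes

Fix a channel $\mathcal N$ with $a=\dim A\ge2$, fix $0<\delta<1$, and put $\mathcal M:=\mathcal N\circ\Delta_\delta$. We make no assumption on capacities until Theorem 6.

Let $C_1\cong C_2\cong A$ and $C:=\mathbb C|\varnothing\rangle\oplus(C_1\otimes C_2)$. The isometry $U:A\to AC$ given by
$$
U|\phi\rangle:=\sqrt{1-\delta}\,|\phi\rangle_A|\varnothing\rangle_C+\sqrt\delta\,|\phi\rangle_{C_1}|\Phi\rangle_{AC_2} \tag{6}
$$
dilates $\Delta_\delta$. Thus $W:=VU:A\to BEC$ dilates $\mathcal M$. The environment of $\mathcal M$ is $EC$, whereas that of $\mathcal N$ is only $E$. To bound what $E$ knows, we may therefore use decoders that also act on $C$.

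A *lift* is a linear map $\mathcal J$ from operators on $B$ to operators on $BC$ such that
$$
\mathcal J(I)=I,\qquad W^\dagger\mathcal J(Y)W=\mathcal M^\dagger(Y)\quad\text{for all }Y. \tag{7}
$$
Lifts need not be positive, and complex affine combinations of lifts are lifts. We call a lift *contractive* if there is an operator $\Theta$ on $BEC$ with $\|\Theta\|\le1$ and $\mathcal J(Y)W=\Theta\,YW$ for all $Y$.

**Proposition 4.** *There are lifts $\mathcal J_0,\mathcal J_1,\mathcal J_2$ such that the lifts*
$$
\mathcal J_{\alpha,\beta}:=(1-\alpha-\beta)\mathcal J_0+\alpha\mathcal J_1+\beta\mathcal J_2,\qquad\alpha,\beta\in\mathbb C,
$$
*have the following properties.*

*(i) $\mathcal J_{1,0}(Y)W=W\mathcal M^\dagger(Y)$ for all $Y$.*

*(ii) If $\beta=\bar\alpha$ and $|\alpha|\le\delta^{3/2}/(4a^3)$, then $\mathcal J_{\alpha,\beta}$ is completely positive.*

*(iii) If $\sqrt{1-\delta}\,|1-\alpha|+3a|\beta|/\delta\le1$, then $\mathcal J_{\alpha,\beta}$ is contractive.*

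The construction and the estimates are in Appendix A. Informally, $\mathcal J_0$ uses $C$ to undo the depolarizing noise and then applies that noise afresh. The lift $\mathcal J_1$ is unphysical: it applies an observable directly to the channel input. All three properties concern a single channel use and pass to tensor powers without loss. This is why the next bound does not depend on $n$.

Let $d=2^k$, and label the basis of $X$ by $x\in\{0,1\}^k$. Let $\Lambda$ be a privacy test of size $d$, and let $|\psi\rangle_{XSA^n}$ be a unit vector with
$$
(\mathcal M^\dagger)^{\otimes n}(\Lambda)|\psi\rangle=\lambda|\psi\rangle,\qquad\lambda>0. \tag{8}
$$
Put $|\Psi\rangle:=W^{\otimes n}|\psi\rangle$. For $v\in\{0,1\}^k$, let $T_v=v\cdot X\bmod2$ be the parity obtained by measuring $X$. Write $\frac12(1+b_E(v))$ for the optimal probability of guessing $T_v$ from $E^n$.

**Proposition 5.** *With $\theta:=\delta/(36\ln(a/\delta))$,*
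$$
\frac1d\sum_vb_E(v)\le\lambda^{-1/2}d^{-\theta/2}.
$$

*Proof.* Let $O_v=\sum_x(-1)^{v\cdot x}|x\rangle\langle x|$. By Helstrom's formula, there are Hermitian unitaries $Z_v$ on $E^n$ with $b_E(v)=\langle\Psi|O_v\otimes Z_v|\Psi\rangle$. Define
$$
Z:=\frac1d\sum_vO_v\otimes Z_v,\qquad f(\alpha,\beta):=\langle\Psi|\,Z\,\mathcal J_{\alpha,\beta}^{\otimes n}(\Lambda)\,|\Psi\rangle.
$$
Then $\|Z\|\le1$, and $f$ is a polynomial. Property (i) and Eq. (8) give $\mathcal J_{1,0}^{\otimes n}(\Lambda)|\Psi\rangle=\lambda|\Psi\rangle$, so
$$
f(1,0)=\frac\lambda d\sum_vb_E(v). \tag{9}
$$

If $\mathcal J_{\alpha,\beta}$ is contractive, then $\mathcal J_{\alpha,\beta}^{\otimes n}(\Lambda)|\Psi\rangle=\Theta^{\otimes n}\Lambda|\Psi\rangle$. Since $0\le\Lambda\le I$ and $\langle\Psi|\Lambda|\Psi\rangle=\lambda$, we obtain
$$
|f(\alpha,\beta)|\le\sqrt\lambda. \tag{10}
$$

If $\mathcal J_{\alpha,\beta}$ is completely positive, then $M\mapsto\mathcal J_{\alpha,\beta}^{\otimes n}(\Gamma^\dagger M\Gamma)$ is unital and completely positive. Stinespring's theorem gives an isometry $\Gamma':B^nC^n\to\hat XB'B''$ with $\mathcal J_{\alpha,\beta}^{\otimes n}(\Lambda)=\Gamma'^\dagger\Pi\Gamma'$. By (7) and (8), $\|\Pi\Gamma'|\Psi\rangle\|^2=\lambda$. By (5),
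$$
\Pi Z^2\Pi=\frac1{d^2}\sum_{v,v'}\Pi O_vO_{v'}\Pi\otimes Z_vZ_{v'}=\frac1d\,\Pi.
$$
The operators $Z$ and $\Gamma'$ act on different systems, and therefore
$$
|f(\alpha,\beta)|\le\|Z\Pi\Gamma'|\Psi\rangle\|=\sqrt{\lambda/d}. \tag{11}
$$

We now interpolate between (10) and (11) along a complex curve through $(1,0)$. Set
$$
\epsilon:=\frac{\delta^{3/2}}{8a^3}\le\frac\delta{64},\qquad z_0:=1+\epsilon^2,\qquad\varrho:=1+\frac\delta4,
$$
so that $\varrho-z_0\ge0.24\,\delta$. Define
$$
\alpha(z):=1-z,\qquad\beta(z):=\frac{\epsilon^2z}{z_0-z},\qquad g(z):=f(\alpha(z),\beta(z)).
$$
The function $g$ is holomorphic on a neighbourhood of
$$
\Omega:=\{z:\ |z|\le\varrho,\ |z-z_0|\ge\epsilon\sqrt{z_0}\}.
$$
The removed disc lies within distance $2\epsilon$ of $1$. Thus $\Omega$ is bounded by two disjoint circles and contains $0$, where $g(0)=f(1,0)$.

On the inner circle, $(z-z_0)(\bar z-z_0)=\epsilon^2z_0$, which gives
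$$
\overline{\alpha(z)}=-\epsilon^2-\frac{\epsilon^2z_0}{z-z_0}=\beta(z).
$$
Also $|\alpha(z)|\le2\epsilon$. Property (ii) applies, so (11) holds on this circle.

On the outer circle, $|\beta(z)|\le\epsilon^2\varrho/(\varrho-z_0)\le6\epsilon^2/\delta$. Hence
$$
\sqrt{1-\delta}\,|1-\alpha|+\frac{3a|\beta|}\delta\le\Big(1-\frac\delta2\Big)\Big(1+\frac\delta4\Big)+\frac{18\,\delta}{64a^5}\le1.
$$
Property (iii) applies, so (10) holds on this circle.

The function
$$
w(z):=\ln\left|\frac{\varrho^2-z_0z}{\varrho\,(z-z_0)}\right|
$$
is harmonic on $\Omega$ and vanishes on the outer circle. On the inner circle we have $|\varrho^2-z_0z|\le\varrho^2-z_0^2+2\epsilon\le\delta$, so there
$$
w(z)\le\ln(\delta/\epsilon)=\ln(8a^3/\sqrt\delta)\le w_0:=6\ln(a/\delta).
$$
At the origin, $w(0)=\ln(\varrho/z_0)\ge(\varrho-z_0)/\varrho\ge\delta/6$.

The subharmonic function $\ln|g|+\frac{\ln d}{2w_0}\,w$ is thus at most $\frac12\ln\lambda$ on both circles. The maximum principle gives
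$$
|g(0)|\le\sqrt\lambda\,d^{-w(0)/(2w_0)}\le\sqrt\lambda\,d^{-\theta/2}.
$$
Comparing with (9) completes the proof. ∎

Even if the test is passed only rarely, $E^n$ is therefore almost ignorant of a typical parity, provided that $\lambda\gg d^{-\theta}$. We now compare this with what the receiver knows.

**Theorem 6.** *If $P(\mathcal N)=0$, then $K^\star(\mathcal N\circ\Delta_\delta,d)\le d^{-\theta/5}$ for all $d\ge2$.*

*Proof.* Let $d=2^k$, and consider a key code of fidelity $K>0$. By Lemma 2 we can choose $\Lambda$ and $\psi$ satisfying (8) with $\lambda\ge K$.

Let the receiver apply $\Gamma$, measure $\hat X$, and guess that $T_v=v\cdot\hat X$. The guess is correct with probability $\frac12(1+b_B(v))$, where $b_B(v):=\mathbb E(-1)^{v\cdot(X+\hat X)}$. By (5),
$$
\frac1d\sum_vb_B(v)=\Pr[X=\hat X]\ge\lambda.
$$
Fano's inequality and Pinsker's inequality give
$$
H(T_v|B^n)\le h\Big(\frac{1-b_B(v)}2\Big)\le1-\frac{b_B(v)^2}{2\ln2}.
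$$
Conditional entropy is at least conditional min-entropy, which is minus the logarithm of the guessing probability [19]. Hence
$$
H(T_v|E^n)\ge-\log_2\frac{1+b_E(v)}2\ge1-\frac{b_E(v)}{\ln2}.
$$

The states of $A^n$ conditioned on $T_v$, taken after $\Delta_\delta^{\otimes n}$ has acted, form an input ensemble for $\mathcal N^{\otimes n}$ with output $B^n$ and environment $E^n$. Fact (F2) therefore gives $b_B(v)^2\le2b_E(v)$ for every $v$. By convexity and Proposition 5,
$$
\lambda^2\le\frac1d\sum_vb_B(v)^2\le2\lambda^{-1/2}d^{-\theta/2}.
$$
Thus $K\le\lambda\le2^{2/5}d^{-\theta/5}$, and Lemma 3 finishes the proof. ∎

### B. Upper bound when the private capacity is positive

In this case no added noise is needed.

**Theorem 7.** *Suppose $Q(\mathcal N)=0<P(\mathcal N)$, and let $\ell$ be as in (F3). Then $F^\star(\mathcal N,d)\le d^{-c}$ for all $d\ge2$, with $c=1/(2000\ln(2a^\ell))$.*

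*Proof.* By Lemma 3 we may assume that $d$ is large. Put
$$
m:=\Big\lfloor\frac{\ln d}{2\ln(2a^\ell)}\Big\rfloor,\qquad s:=(2a^\ell)^m\le\sqrt d.
$$

We first build a very reliable private code. Since $h(1/10)<\frac12$, the Gilbert–Varshamov bound provides a binary linear code $\mathcal C$ of length $m$, dimension at least $m/2$ and distance at least $m/10$. The sender prepares
$$
\frac1{\sqrt{|\mathcal C|}}\sum_{x\in\mathcal C}|x\rangle_X|\varphi_x\rangle_{SA^{\ell m}},
$$
where $|\varphi_x\rangle$ purifies $\rho_{x_1}\otimes\cdots\otimes\rho_{x_m}$ and $S$ also holds a copy of $x$. We may take $\dim S=s$. Sending $A^{\ell m}$ through the channel gives a pure state $\omega$ on $XS\mathbf B\mathbf E$, where $\mathbf B=B^{\ell m}$ and $\mathbf E=E^{\ell m}$. The register $X$ is classical once $S$ is traced out.

The receiver can measure the $m$ blocks separately and decode to the nearest codeword. This fails only if at least $m/20$ of the independent measurements err. By Hoeffding's inequality, that has probability at most $e^{-m/800}$. For large $m$, Fano's inequality gives
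$$
H(X|\mathbf B)_\omega\le e^{-m/1000}. \tag{12}
$$
Each coordinate of a uniformly random word of a linear code is uniform or constant. Subadditivity and (F3) thus give $I(X:\mathbf E)_\omega\le m/4$. By purity,
$$
H(X|S\mathbf B)_\omega=-H(X|\mathbf E)_\omega\le-m/4. \tag{13}
$$

Now take any $d$-dimensional code for $\mathcal N$, of any length, with entanglement fidelity $F$. Conjugating it by a shared Haar-random unitary produces the channel
$$
\rho\mapsto\kappa\rho+(1-\kappa)\operatorname{tr}(\rho)\frac Id,\qquad F=\kappa+\frac{1-\kappa}{d^2}.
$$
Suppose that $\kappa\ge s/d$. The sender embeds $S$ in $\mathbb C^d$ and sends it through this channel. The receiver tests whether the output lies in the embedded subspace.

The test succeeds with probability $p=\kappa+(1-\kappa)s/d\ge\kappa$, and it then leaves the state
$$
(1-t)\,\omega_{XS\mathbf B}+t\,\omega_{X\mathbf B}\otimes\frac{I_S}s,\qquad t=\frac{(1-\kappa)s}{pd}\le\frac12.
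$$
The conditional entropy of a mixture of two states exceeds the average of their conditional entropies by at most one bit. By (12) and (13), this state therefore has $H(X|S\mathbf B)\le-m/8+2\le-1$ for large $m$. If the test fails, the state is $\omega_{X\mathbf B}$ together with an uncorrelated system.

The entropy of $X$ conditioned on everything the receiver holds is consequently at most $-\kappa+e^{-m/1000}$. By (F1) it is nonnegative. Including the case $\kappa<s/d$, we have shown that
$$
\kappa\le\max\{d^{-1/2},\,e^{-m/1000}\}.
$$
Hence $F\le3d^{-c}$ for all large $d$, and Lemma 3 removes the prefactor. ∎

*Proof of Theorem 1.* If $P(\mathcal N)=0$, apply Theorem 6 and Lemma 2. The exponent $\theta/5$ equals (4). If $P(\mathcal N)>0$, apply Theorem 7 and use $F^\star(\mathcal N\circ\Delta_\delta,d)\le F^\star(\mathcal N,d)$. ∎

### C. The zero–one law

We say that a channel $\mathcal M$ *has power-law decay with exponent $c>0$* if $F^\star(\mathcal M,d)\le d^{-c}$ for all $d\ge2$. We first replace depolarizing noise by any noise of full rank.

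**Corollary 8.** *Let $Q(\mathcal N)=0$, and let $\mathcal S$ be a channel with positive definite Choi matrix, acting on the input or on the output of $\mathcal N$. Then $\mathcal N\circ\mathcal S$, respectively $\mathcal S\circ\mathcal N$, has power-law decay.*

*Proof.* For small $\delta>0$, the map $\mathcal S'=\Delta_\delta^{-1}\circ\mathcal S$ is trace preserving and has a positive definite Choi matrix. It is therefore a channel, and $\mathcal N\circ\mathcal S=(\mathcal N\circ\Delta_\delta)\circ\mathcal S'$.

For noise on the output, let $\Delta'(\rho)=(1-\delta)\rho+\delta\operatorname{tr}(\rho)\,\mathcal N(I/a)$, so that $\Delta'\circ\mathcal N=\mathcal N\circ\Delta_\delta$. For small $\delta$, the map $\mathcal S''=\mathcal S\circ\Delta'^{-1}$ is again a channel, and $\mathcal S\circ\mathcal N=\mathcal S''\circ(\mathcal N\circ\Delta_\delta)$. Theorem 1 applies in both cases. ∎

**Corollary 9 (Zero–one law).** *Fix systems $A$ and $B$ of dimension at least two.*

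*(a) For Lebesgue-almost every channel $\mathcal M:A\to B$, either $F^\star(\mathcal M,d)=1$ for all $d$, or there is $c>0$ such that*
$$
d^{-1}\le F^\star(\mathcal M,d)\le d^{-c}\qquad\text{for all }d\ge2. \tag{14}
$$

*(b) Let $\delta_*$ be the least $\delta$ with $Q(\Delta_\delta)=0$. Then $F^\star(\Delta_\delta,d)=1$ for $\delta<\delta_*$, while $\Delta_\delta$ satisfies (14) for some $c>0$ whenever $\delta_*<\delta<1$.*

*(c) For each $0<\delta<1$, all channels $\Delta_\delta\circ\mathcal N$ with $\mathcal N:A\to B$ and $Q(\mathcal N)=0$ have power-law decay with a common exponent.*

*Proof.* Positive capacity gives $F^\star=1$. A nonconstant channel can send any finite classical message with arbitrarily small error. Sending a measured basis label then gives $F^\star\ge1/d$. The constant channels form a null set.

(a) Work in the real affine space of maps that preserve trace and Hermiticity. Let $N$ be its dimension, and place its origin at the completely depolarizing channel $\mathcal O$. The set $\mathcal Z$ of zero-capacity channels is compact by (F1). For $0<t<1$, its dilate is
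$$
t\mathcal Z=\{\Delta_{1-t}\circ\mathcal N:\ \mathcal N\in\mathcal Z\}\subseteq\mathcal Z.
$$
Every member of $t\mathcal Z$ has power-law decay by Corollary 8. Since $\operatorname{vol}(t\mathcal Z)=t^N\operatorname{vol}(\mathcal Z)$, these sets exhaust $\mathcal Z$ up to a null set as $t\to1$.

(b) For $\delta_*<\delta<1$ we have $\Delta_\delta=\Delta_{\delta_*}\circ\Delta_{\delta'}$ with $0<\delta'<1$. Apply Theorem 1.

(c) Put $t=1-\delta$. Since $t\mathcal Z$ is compact, it suffices to find a common exponent near each $\mathcal M\in t\mathcal Z$. Write $\mathcal M=\sqrt t\,\mathcal M_0+(1-\sqrt t)\,\mathcal O$ with $\mathcal M_0\in\sqrt t\,\mathcal Z$. Every sufficiently nearby channel has the form
$$
\mathcal M'=\sqrt t\,\mathcal M_0+(1-\sqrt t)\,\mathcal B,
$$
where $\mathcal B$ is a measure-and-prepare channel. This is because all states near the maximally mixed state are separable [20].

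If $\mathcal M_0$ is constant, then $\mathcal M'$ is entanglement breaking and $F^\star(\mathcal M',d)\le1/d$. Otherwise, extra uses of $\mathcal M_0$ can convey the sender's choices of branch and measurement outcomes with vanishing error. Then $\mathcal M_0$ simulates any number of uses of $\mathcal M'$, so $F^\star(\mathcal M',d)\le F^\star(\mathcal M_0,d)$. The channel $\mathcal M_0$ has power-law decay by Corollary 8. ∎

Power-law decay also limits error detection on a single logical qubit. Tradeoffs between abort probability and logical error have been studied for particular code families [21, 22]. The following one holds for every code.

**Corollary 10 (Postselection).** *Let $\mathcal M$ have power-law decay with exponent $c$. Let $\mathcal L=\mathcal D\circ\mathcal M^{\otimes n}\circ\mathcal V$ act on a qubit, where the decoder $\mathcal D$ may abort, so that it is completely positive and trace nonincreasing. Let $q=\operatorname{tr}\mathcal L(I/2)$ be the acceptance probability. If $F_e(\mathcal L)\ge q(1-\varepsilon)$ with $0<\varepsilon\le\frac14$, then*
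$$
q\le3\,\varepsilon^{c/2}.
$$
*In particular, for no $\gamma>0$ can unlimited uses of $\mathcal M$ simulate one use of $\mathcal E_\gamma$ with vanishing error.*

*Proof.* Conjugating $\mathcal L$ by a shared Haar-random unitary gives $q\Delta_{\delta'}$ with $0\le\delta'\le4\varepsilon/3$. If the receiver outputs $|0\rangle$ on every abort, the result is the channel
$$
\mathcal A(\rho)=q\Delta_{\delta'}(\rho)+(1-q)\operatorname{tr}(\rho)\,|0\rangle\langle0|.
$$
Encode $\mathbb C^d$ into $d$ uses of $\mathcal A$ by $|j\rangle\mapsto|e_j\rangle$, where $e_j$ is the string with a single $1$ in position $j$. Decode by inverting this map on its range. The entanglement fidelity is at least
$$
\frac1{d^2}\sum_{i,j}\langle e_i|\mathcal A^{\otimes d}(|e_i\rangle\langle e_j|)|e_j\rangle. \tag{15}
$$
The terms with $i\ne j$ equal $q^2(1-\delta')^2(1-q\delta'/2)^{d-2}$. Those with $i=j$ equal $q(1-\delta'/2)(1-q\delta'/2)^{d-1}$.

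For $d=\lceil1/\varepsilon\rceil$, every term is at least $q^2(1-\delta')^2(1-\delta'/2)^{d-1}\ge4q^2/27$. By linearity, some fixed choice of the random unitaries does at least as well as the average. Hence $4q^2/27\le d^{-c}\le\varepsilon^c$, which gives the bound. A simulation of $\mathcal E_\gamma$ would give $q\to\gamma$ and $\varepsilon\to0$, a contradiction. ∎

### D. Codes that limit improvements of the bound

The full-rank assumption on the added noise cannot simply be dropped. Let $\mathcal S$ be a qubit dephasing or amplitude damping channel that multiplies off-diagonal entries by $r>0$. Replacing the erasure flag of $\mathcal E_\gamma\circ\mathcal S$ by $|0\rangle$ gives a channel $\mathcal A$ that fixes $|0\rangle\langle0|$. Every term of (15) is then at least $\gamma^2r^2$, so $F^\star(\mathcal E_\gamma\circ\mathcal S,d)\ge\gamma^2r^2$ for all $d$.

The dependence of (4) on $\delta$ and $a$ is also needed.

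**Proposition 11.** *For all sufficiently small $\delta>0$ and all input dimensions $a\ge2\delta^{-2}$, any exponent $c$ of power-law decay for $\mathcal E_{1/2}\circ\Delta_\delta$ satisfies $c\le13\,\delta/\ln(a/\delta)$.*

*Proof.* Let $m=\lfloor1/\delta\rfloor$, and let $a'\in(a/2,a]$ be a power of two, so that $a'\ge m^2$. Quantum codes with parameters $[[n,n-2D+2,D]]_{a'}$ exist for every prime power $a'$, every $3\le n\le a'$ and every $1\le D\le n/2+1$ [23]. Take $n=m^2$ and $D=(m^2-m)/2+1$, which gives logical dimension $d=(a')^m$. Embed each physical system in $A$. The receiver resets any unerased output found outside the embedded subspace.

Assign cost $1$ to an erased position, cost $2$ to an unerased position that was depolarized, and cost $0$ otherwise. Decoding is perfect when the total cost is at most $D-1=(m^2-m)/2$.

The costs are independent and bounded. As $\delta\to0$, their sum has mean $m^2/2+(1+o(1))m$ and standard deviation $(\frac12+o(1))m$. By the Berry–Esseen theorem, the probability that it is at most $D-1$ tends to the Gaussian tail probability at three standard deviations, which exceeds $e^{-7}$. Thus $d^{-c}\ge e^{-7}$ for small $\delta$, and $c\le7/(m\ln a')$.

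For small $\delta$ we also have $m\ge0.9/\delta$ and $\ln a'\ge0.9\ln a\ge0.6\ln(a/\delta)$. The claim follows. ∎

## IV. Discussion

For almost every finite-dimensional channel, zero capacity means that the fidelity of $k$ logical qubits is exponentially small in $k$, however many physical systems are used. For depolarizing noise, three thresholds therefore coincide: the threshold for a positive rate, the threshold for constant fidelity at arbitrarily large logical dimension, and the threshold for arbitrarily accurate error detection at constant acceptance probability. The intermediate regime of the erasure channel is exceptional. By Theorem 7 it requires zero private capacity, and by Corollary 8 any additional full-rank noise removes it.

We have not determined the behaviour exactly at the depolarizing threshold $\delta_*$. Theorem 7 gives power-law decay there unless the quantum and private capacities vanish at the same noise level. It also remains open to find the best exponent for a given channel, and to characterize the zero-capacity channels whose fidelity stays bounded away from zero as $d\to\infty$.

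## Appendix A: Construction of the lifts

We prove Proposition 4. Put $\sigma:=\mathcal N(I/a)$. Then
$$
\mathcal M^\dagger(Y)=(1-\delta)\mathcal N^\dagger(Y)+\delta\operatorname{tr}(\sigma Y)I,\qquad\operatorname{tr}(\sigma Y)=\frac{\operatorname{tr}\mathcal N^\dagger(Y)}a=\frac{\operatorname{tr}\mathcal M^\dagger(Y)}a.
$$
Let $\iota:C_1C_2\to C$ be the inclusion. The map
$$
\mathcal K(Y):=Y\otimes|\varnothing\rangle\langle\varnothing|+I_B\otimes\iota\,\big(\mathcal N^\dagger(Y)\otimes I_{C_2}\big)\,\iota^\dagger
$$
is unital and completely positive. By (6), it satisfies $W^\dagger\mathcal K(Y)W=\mathcal N^\dagger(Y)$.

Next let $\mu:=a\sqrt{(1-\delta)/\delta}$ and $L:=\iota+\mu\,|\varnothing\rangle\langle\Phi|_{C_1C_2}$. For an operator $G$ on $A$, define an operator on $C$ by
$$
\mathcal R(G):=L\Big[\Big(G-\frac{\operatorname{tr}G}aI\Big)\otimes I_{C_2}\Big]\iota^\dagger+\frac{\operatorname{tr}G}a\,I_C.
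$$
The teleportation identity $\langle\Phi|_{C_1C_2}\big(|\phi\rangle_{C_1}|\Phi\rangle_{AC_2}\big)=a^{-1}|\phi\rangle_A$ gives $L(G\otimes I)\iota^\dagger U=UG$. Hence $\mathcal R$ is unital and $\mathcal R(G)W=WG$. We set
$$
\begin{aligned}
\mathcal J_0(Y)&:=(1-\delta)\mathcal K(Y)+\delta\operatorname{tr}(\sigma Y)I,\\
\mathcal J_1(Y)&:=I_B\otimes\mathcal R(\mathcal M^\dagger(Y)),\\
\mathcal J_2(Y)&:=\mathcal J_1(Y^\dagger)^\dagger.
\end{aligned}
$$
All three satisfy (7), and $\mathcal J_1$ satisfies property (i).

**Complete positivity.** Let $\beta=\bar\alpha$ with $|\alpha|\le\delta^{3/2}/(4a^3)$, and put $t:=1-2\operatorname{Re}\alpha\ge\frac12$. Then
$$
\mathcal J_{\alpha,\bar\alpha}(Y)=t(1-\delta)\mathcal K(Y)+I_B\otimes\mathcal G(\mathcal M^\dagger(Y)),
$$
where
$$
\mathcal G(G):=t\delta\,\frac{\operatorname{tr}G}a\,I+\alpha\,\mathcal R(G)+\bar\alpha\,\mathcal R(G^\dagger)^\dagger.
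$$
It suffices to show that $\mathcal G$ is completely positive. The Choi matrix of $\mathcal R$ is
$$
\mathsf R:=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal R(|i\rangle\langle j|)=L\big[(a\Phi-I/a)\otimes I_{C_2}\big]\iota^\dagger+I/a.
$$
Since $1\le\|L\|^2=1+\mu^2\le a^2/\delta$, we have
$$
\|\mathsf R\|\le(a-1/a)\|L\|+1/a\le a^2/\sqrt\delta.
$$
The Choi matrix of $\mathcal G$ therefore satisfies
$$
\frac{t\delta}aI+\alpha\mathsf R+\bar\alpha\mathsf R^\dagger\ge\Big(\frac\delta{2a}-\frac{2|\alpha|a^2}{\sqrt\delta}\Big)I\ge0.
$$
This proves (ii).

**Contractivity.** For finitely many operators $Y_j$ on $B$ and vectors $\phi_j\in A$, and for a lift $\mathcal J$, write
$$
\xi:=\sum_jY_jW\phi_j,\qquad\xi_{\mathcal J}:=\sum_j\mathcal J(Y_j)W\phi_j.
$$
Suppose that $\|\xi_{\mathcal J}\|\le\|\xi\|$ for all such families. Then $\xi\mapsto\xi_{\mathcal J}$ is a well-defined linear contraction on the space of such vectors. Extending it by zero on the orthogonal complement gives the required $\Theta$.

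Let $W^\perp:=I-WW^\dagger$ and $\nu:=\|W^\perp\xi\|$. By (7), $W^\dagger\xi_{\mathcal J}=W^\dagger\xi$, so it suffices to prove $\|W^\perp\xi_{\mathcal J}\|\le\nu$. Neither side changes when multiples of $I$ are added to the $Y_j$. We may thus assume $\operatorname{tr}(\sigma Y_j)=0$. Then $G_j:=\mathcal N^\dagger(Y_j)$ is traceless, and $\mathcal M^\dagger(Y_j)=(1-\delta)G_j$. Define
$$
\eta:=\sum_jG_j\phi_j,\qquad q_1:=\sum_{j,l}\langle\phi_j|\mathcal N^\dagger(Y_j^\dagger Y_l)|\phi_l\rangle,\qquad q_0:=\sum_{j,l}\operatorname{tr}(\sigma Y_j^\dagger Y_l)\,\langle\phi_j|\phi_l\rangle.
$$

Every unital completely positive map $\mathcal T$ obeys the Schwarz inequality between block matrices,
$$
\big[\mathcal T(Y_j)^\dagger\mathcal T(Y_l)\big]_{j,l}\le\big[\mathcal T(Y_j^\dagger Y_l)\big]_{j,l}.
$$
Applied to $\mathcal N^\dagger$, it gives
$$
\|\eta\|^2\le q_1,\qquad\Big\|\sum_j\phi_j\otimes(G_j\otimes I)|\Phi\rangle\Big\|^2\le q_0. \tag{A1}
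$$
We have $\|\xi\|^2=(1-\delta)q_1+\delta q_0$ and $W^\dagger\xi=(1-\delta)\eta$. Consequently
$$
\nu^2=(1-\delta)\big(q_1-\|\eta\|^2\big)+\delta(1-\delta)\|\eta\|^2+\delta q_0, \tag{A2}
$$
and all three terms are nonnegative.

For $\mathcal J_0$, the Schwarz inequality for $\mathcal K$ gives $\|\xi_{\mathcal J_0}\|^2\le(1-\delta)^2q_1$. Hence
$$
\|W^\perp\xi_{\mathcal J_0}\|^2\le(1-\delta)^2\big(q_1-\|\eta\|^2\big)\le(1-\delta)\nu^2.
$$
For $\mathcal J_1$, property (i) gives $W^\perp\xi_{\mathcal J_1}=0$.

For $\mathcal J_2$, we have $\mathcal J_2(Y_j)=(1-\delta)\,\iota(G_j\otimes I)L^\dagger$ and
$$
L^\dagger U|\phi\rangle=\sqrt\delta\,|\phi\rangle_{C_1}|\Phi\rangle_{AC_2}+\mu\sqrt{1-\delta}\,|\phi\rangle_A|\Phi\rangle_{C_1C_2}.
$$
The triangle inequality, together with (A1) and (A2), gives
$$
\|\xi_{\mathcal J_2}\|\le(1-\delta)\sqrt\delta\,\|\eta\|+\mu\sqrt{q_0}\le\Big(1+\frac a\delta\Big)\nu\le\frac{2a}\delta\,\nu.
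$$

Combining the three estimates,
$$
\|W^\perp\xi_{\mathcal J_{\alpha,\beta}}\|\le\Big(\sqrt{1-\delta}\,|1-\alpha-\beta|+\frac{2a|\beta|}\delta\Big)\nu\le\Big(\sqrt{1-\delta}\,|1-\alpha|+\frac{3a|\beta|}\delta\Big)\nu.
$$
This proves (iii). ∎

## Appendix B: From codes to privacy tests

We prove Lemma 2, following [17, 18].

Consider a code with entanglement fidelity $F$, and its final state on the reference, the decoded system and $\tilde E$. By Uhlmann's theorem, this state has fidelity $F$ with some extension of $\Phi$, which must have the form $\Phi\otimes\tau_{\tilde E}$. Measuring the reference and the decoded system in the computational basis gives a key code of fidelity at least $F$. Hence $F^\star\le K^\star$.

Now consider a key code with ensemble $\{p_x,\rho_x\}$, measurement $\{M_y\}$ and fidelity $K$, attained at $\overline\Phi_d\otimes\tau$. Let
$$
|\psi\rangle=\sum_x\sqrt{p_x}\,|x\rangle_X|\varphi_x\rangle_{SA^n},\qquad\Gamma=\sum_y|y\rangle_{\hat X}\otimes\big(|y\rangle\otimes\sqrt{M_y}\big)_{B'},
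$$
where $|\varphi_x\rangle$ purifies $\rho_x$ and $S$ holds a copy of $x$. Applying the channel dilation and then $\Gamma$ to $|\psi\rangle$ gives a purification $|\chi\rangle$ of the final state on $X\hat X\tilde E$, with purifying system $SB'$.

After enlarging $S$ if necessary, Uhlmann's theorem gives a purification $|\zeta\rangle$ of $\overline\Phi_d\otimes\tau$ with $|\langle\zeta|\chi\rangle|^2=K$. It has the form $d^{-1/2}\sum_x|xx\rangle|\tau_x\rangle$, where each $|\tau_x\rangle_{SB'\tilde E}$ purifies $\tau$. All these purifications are obtained from a fixed one by unitaries $u_x$ on $SB'$. The projector $\Pi$ built from the $u_x$ fixes $|\zeta\rangle$. With $\Lambda=\Gamma^\dagger\Pi\Gamma$, we conclude that
$$
\langle\psi|(\mathcal M^\dagger)^{\otimes n}(\Lambda)|\psi\rangle=\langle\chi|\Pi|\chi\rangle\ge K.
$$
The largest eigenvalue is therefore at least $K$. ∎
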